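# Fourier transform inverse regression without the linearity condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Inverse regression turns sufficient dimension reduction into an eigenvalue problem, but its validity rests on the linearity condition. We use Fourier transforms of the response to remove this condition in multiple-index models with independent additive noise whose characteristic function is nonzero on a dense set. For an injective link, the inverse regression space contains the central subspace under any predictor distribution with a nonsingular covariance matrix. For smooth links we introduce the contour degree $k$, which measures the algebraic complexity of their level sets. Suppose that the structural dimension is known and that the $p$ predictors are sub-Gaussian and nondegenerate; a small independent normal component ensures the latter. Then a polynomial-time estimator attains the optimal squared error $p/n$ once $n\ge Cp^k\log p$, and once $n\ge Cp$ if $k=1$. It needs neither the link, nor $k$, nor the distribution of the predictors or the noise. The constant $C$ is free of $p$ but is not explicit. For every $k$, no statistical query algorithm can lower the exponent over this class.

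**KEYWORDS** Central subspace; Deconvolution; Fourier transform; Inverse regression; Linearity condition

## 1. Introduction

Let $Y\in\mathbb R^q$ be a response and $X\in\mathbb R^p$ a predictor vector. Sufficient dimension reduction seeks the central subspace (CS), the smallest subspace onto which $X$ can be projected without losing information about $Y$. We study the model

$$Y=f(U)+\epsilon,\qquad U=B^{\rm T}X,\qquad \epsilon\perp\!\!\!\perp X, \tag{1}$$

where $B$ has $d<p$ orthonormal columns. The link $f$ and the distributions of $X$ and $\epsilon$ are unknown. The target is $\mathcal S={\rm Span}(B)$. We regard $d$ and $q$ as fixed and allow $p$ to be large.

Sliced inverse regression (Li 1991) and sliced average variance estimation (Cook and Weisberg 1991) estimate $\mathcal S$ from moments of $X$ given $Y$. Zhu et al. (2010) and Weng and Yin (2018) replaced slices by the functions ${\rm e}^{{\rm i}\omega^{\rm T}Y}$, and the latter showed that finitely many random frequencies span the inverse regression space. To relate that space to the CS, all these methods assume that ${\rm E}(X\mid U)$ is linear, and they need a coverage condition to obtain all of it.

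The linearity condition can be avoided by smoothing in $p$ dimensions (Hristache et al. 2001; Xia et al. 2002) or by solving nonconvex problems (Li and Dong 2009; Ma and Zhu 2012). The guarantees in those papers concern fixed $p$. Polynomial-time methods are known for monotone single-index links (Kalai and Sastry 2009), and Yuan et al. (2023) exploit knowledge of the predictor density. Sharp exponents of $p$ are known for normal predictors (Damian et al. 2024, 2025), and Latourelle-Vigeant and Misiakiewicz (2026) treat spherical ones. Chandrasekaran et al. (2024) and Diakonikolas et al. (2026) study robust learning under sub-Gaussian and log-concave distributions, respectively. See Bruna and Hsu (2025) for a survey.

Closest to our approach are contour regression (Li et al. 2005) and smallest vector regression (Lanteri et al. 2022), which look for directions in which a level set of the response is thin. Both assume linearity. Lanteri et al. observe that their estimator is biased without it, that their slices cannot usefully be narrower than the noise, and that it is unknown whether the bias can be removed.

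The Fourier transform overcomes this obstacle because additive noise only multiplies each frequency by a constant. Our contributions are as follows.

(A) For injective links the usual inclusion is reversed: the inverse regression space *contains* $\mathcal S$. A number of frequencies that does not depend on $p$ gives an approximately sufficient reduction.

(B) For smooth links of contour degree $k$ and nondegenerate sub-Gaussian predictors, we attain the rate $p/n$ in polynomial time from about $p^k$ observations. This is the main result.

(C) We bound the contour degree of rational links and of links with an isolated finite level set. For $q>d$, almost every linear perturbation of a Lipschitz link has degree one.

(D) We prove that the exponent $k$ is optimal over the class for statistical query algorithms.

Section 2 presents the method and results (A) and (B). Sections 3 and 4 contain (C) and (D), and Section 5 discusses limitations. Proofs are given in the Appendix.

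## 2. Methodology

### 2.1. Estimation method

Let $\varphi$ be the characteristic function of $\epsilon$. Throughout, we assume that $\{\varphi\ne0\}$ is dense in $\mathbb R^q$. This allows normal, uniform and Cauchy noise, as well as $\epsilon=0$. Model (1) gives

$${\rm E}({\rm e}^{{\rm i}\omega^{\rm T}Y}\mid X)=\varphi(\omega)\,{\rm e}^{{\rm i}\omega^{\rm T}f(U)}. \tag{2}$$

For frequencies $\omega_1,\dots,\omega_t$, put $e(y)=({\rm e}^{{\rm i}\omega_j^{\rm T}y})_{j\le t}$ and $\Phi_{ij}=\varphi(\omega_j-\omega_i)$. A Hermitian matrix $K$ defines a bounded real weight $w(y)=e(y)^*Ke(y)$. By (2),

$${\rm E}\{w(Y)\mid X\}=e(f(U))^*(K\circ\Phi)\,e(f(U)), \tag{3}$$

where $\circ$ is the entrywise product. If $K\circ\Phi$ is positive definite, the signed weight $w(Y)$ therefore acts as a positive weight on $U$. That weight can be concentrated arbitrarily close to a level set of $f$, however large the noise is.

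A polynomial that vanishes on the level set will then be much smaller than its gradient. For nondegenerate predictors, this can happen only if the gradient lies almost in $\mathcal S$. The following definition says how high a degree is needed to find every direction in this way.

**Definition.** A probability measure $\mu$ on $\mathbb R^d$ is a *contour law* if there are bounded Borel functions $h_r\ge0$ such that ${\rm E}\{h_r(f(U))R(U)\}\to\int R\,{\rm d}\mu$ for every polynomial $R$. The *contour degree* is the least $k$ with the following property: for every unit vector $a\in\mathbb R^d$, there are a contour law $\mu$ and a polynomial $P$ of degree at most $k$ such that

$$\int P^2\,{\rm d}\mu=0<\int(a^{\rm T}\nabla P)^2\,{\rm d}\mu .$$

The contour degree depends only on $f$ and the $d$-dimensional law of $U$.

Several ingredients have earlier sources. Division by $\varphi$ is classical deconvolution (Stefanski and Carroll 1990). Comparing a polynomial with its gradient is the curve-fitting criterion of Taubin (1991), and Vidal et al. (2005) recover subspaces from gradients of vanishing polynomials.

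### 2.2. Property of covering

We first show what (2) implies for the estimator of Weng and Yin (2018) itself. Let $Z=\Sigma^{-1/2}(X-{\rm E}X)$, where $\Sigma={\rm cov}(X)$. Their $p\times2t$ matrix $\hat\Psi$ consists of the real and imaginary parts of $n^{-1}\sum_i{\rm e}^{{\rm i}\omega_j^{\rm T}Y_i}\hat Z_i$, $j\le t$. Here $\hat Z_i$ is the standardised observation, computed with a generalised inverse if necessary.

**Proposition 2.1.** *In model (1), let $f$ be Borel and injective, and let $\Sigma$ be finite and nonsingular.*

1. *We have $\mathcal S\subseteq\Sigma^{-1/2}\mathcal S_{{\rm E}(Z\mid Y)}$. In particular, the latter space contains the CS whenever the CS exists.*
2. *Let $\omega_1,\omega_2,\dots$ be drawn independently from an everywhere positive density. For almost every such sequence and every $\delta>0$, there are $t_0$ and $C$ such that, for all $t\ge t_0$,*
$${\rm E}\min_{a,\Gamma}\frac1n\sum_{i=1}^n|U_i-a-\Gamma\hat\Psi^{\rm T}\hat Z_i|^2\le\delta+\frac{Cp}{n}.$$
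*The constants depend only on $\delta$, the frequencies and the law of $(U,Y)$.*

The density argument behind this result is the completeness argument of Lee et al. (2013), and Foster et al. (2008) give a linear analogue of the inclusion. The reduction in Proposition 2.1 generally has more than $d$ coordinates. We next recover $\mathcal S$ itself, without requiring injectivity.

### 2.3. Conditions and algorithm

Let $Q=I-BB^{\rm T}$, and let $\mathcal P_k$ denote the polynomials on $\mathbb R^p$ of degree at most $k$. Fix $M,L\ge1$ and an integer $s\ge2$ with $s>d/2$.

- **(C1)** ${\rm E}\exp\{(v^{\rm T}X)^2/M^2\}\le2$ for every unit vector $v$.
- **(C2)** If $A$ has at most $2d$ orthonormal columns, then $A^{\rm T}X$ has a density bounded by $M$.
- **(C3)** For every $P\in\mathcal P_k$,
$${\rm E}|\nabla P(X)|^2\le L\,{\rm E}P(X)^2,\qquad {\rm E}\{|Q\nabla P(X)|^2\mid U\}\le L\,{\rm E}\{P(X)^2\mid U\}.$$
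- **(C4)** The link is $s$ times continuously differentiable, with $\|D^jf(u)\|\le M(1+|u|)^M$ for $1\le j\le s$. Also, ${\rm E}|Df(U)a|^2\ge1/M$ for every unit vector $a$.
- **(C5)** $\Pr(|\epsilon|>M)\le1/8$.

Conditions (C2) and (C3) express nondegeneracy and prescribe no form for ${\rm E}(X\mid U)$. For $k=1$, the second part of (C3) says that ${\rm var}(v^{\rm T}X\mid U)\ge1/L$ for unit $v\perp\mathcal S$, as also assumed by Lanteri et al. (2022). Conditions (C1)–(C3) hold for any sub-Gaussian vector with a small independent normal component (Corollary 3.2). The last part of (C4) ensures that $\mathcal S$ is the CS whenever $X$ has a density.

The algorithm uses the bounded response

$$T(y)=\{\cos(y_l/2M),\ \sin(y_l/2M)\}_{l\le q}\in\mathbb R^{2q}.$$

It also uses a radius $\rho\le1$ and a finite list $\mathcal F$ of smooth maps from $\mathbb R^d$ to $\mathbb R^{2q}$. Both depend only on $(d,q,s,M)$ and are constructed in the Appendix. Split an i.i.d. sample into three parts of size $m=\lfloor n/3\rfloor$, and write ${\rm E}_m$ for averages over the first part.

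1. **Weights.** Make $\lceil\log^2n\rceil$ independent draws of the following objects. Take independent integers $t,t'$ with probabilities $2^{-j}$, $j\ge1$, truncated at $n$, and set $\tau=2^{-t'}$. Take $t$ independent standard normal frequencies. Take Hermitian matrices $K_1,\dots,K_d$ whose free real parameters are independent standard normals, and put $w_l=e^*K_le$.

2. **Directions.** Consider each draw and each degree $k'\ge1$ with $(p+1)^{k'}\le n$. Discard the pair unless all the forms $P\mapsto{\rm E}_m\{w_l(Y)P(X)^2\}$ are positive definite on $\mathcal P_{k'}$. For $j=1,\dots,d$, put $\Pi=I-\sum_{i<j}v_iv_i^{\rm T}$ and solve the generalised eigenvalue problem
$$\max_{l\le d,\ P\in\mathcal P_{k'}}\ \frac{{\rm E}_m(w_l|\Pi\nabla P|^2)}{{\rm E}_m\{w_l(P^2/\tau+|\nabla P|^2)\}}. \tag{4}$$
For the maximiser, let $v_j$ be a leading unit eigenvector of $\Pi\,{\rm E}_m(w_l\nabla P\nabla P^{\rm T})\,\Pi$. This gives a candidate $A=(v_1,\dots,v_d)$. If every pair is discarded, use any orthonormal $A$.

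3. **Selection.** On the second part of the sample, choose the candidate $A$ and the map $\hat F\in\mathcal F$ that minimise $\sum_i|T(Y_i)-\hat F(A^{\rm T}X_i)|^2$.

4. **Refinement.** Complete $A$ to an orthogonal matrix $(A,A_\perp)$. Put $W=A_\perp^{\rm T}X$ and $V_\Theta=A^{\rm T}X+\Theta^{\rm T}W$, and start from $\Theta=0$. Use disjoint batches of sizes $N=2,4,8,\dots$ from the third part for as long as possible. On each batch, minimise
$$\sum_i|T(Y_i)-g(V_{\Theta,i})-D\hat F(V_{\Theta,i})\Delta^{\rm T}W_i|^2 \tag{5}$$
over matrices $\Delta$ and piecewise polynomials $g$ of degree below $s$ on a grid of cubes of side $N^{-1/(2s)}$. Replace $\Theta$ by the projection of $\Theta+\hat\Delta$ onto the ball $\{\|\Theta\|_F\le\rho\}$. After the last batch, return $\hat{\mathcal S}={\rm Span}(A+A_\perp\Theta)$.

Step 4 is a Gauss–Newton scheme in the spirit of Hristache et al. (2001) and Xia et al. (2002). Apart from finite comparisons, the algorithm solves only eigenvalue and linear least squares problems. For $p<n$, their number and size are polynomial in $n$. The only inputs besides the data are $d$, $s$ and $M$.

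### 2.4. Rate of convergence

Let ${\rm dist}$ denote the Frobenius distance between the orthogonal projections onto two subspaces.

**Theorem 2.2.** *Assume model (1) with $\{\varphi\neq0\}$ dense, conditions (C1)–(C5), and contour degree at most $k$. There are constants $C_0=C_0(d,q,s,M)$ and $C_1$ such that*

$${\rm E}\,{\rm dist}^2(\hat{\mathcal S},\mathcal S)\le C_0\frac pn\qquad\text{whenever}\qquad n\ge\begin{cases}C_1p,&k=1,\\ C_1p^k\log p,&k\ge2.\end{cases}$$

*The constant $C_1$ depends only on $(d,q,s,M,L,k)$, the link, and the laws of $\epsilon$ and $U$. One value of $C_1$ serves for any weakly compact set of laws of $U$ that satisfy (C1) and give contour degree at most $k$.*

The difficulty of deconvolution thus affects only the threshold $C_1$. It affects neither the rate nor $C_0$.

The rate $p/n$ cannot be improved. Take $X\sim N(0,I)$, $f(u)=|u|^2$ and $\epsilon\sim N(0,1)$, for which $k=1$. The Kullback–Leibler divergence per observation between two such models equals ${\rm dist}^2$. The standard Fano and two-point arguments then give a minimax lower bound of order $p/n$ for $n\ge p\ge2d$.

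## 3. Links of low contour degree

Call a level set $\{u\in{\rm supp}\,U:f(u)=y\}$ *isolated* if it is nonempty and $\{u\in{\rm supp}\,U:|f(u)-y|\le r\}$ is bounded for some $r>0$.

**Proposition 3.1.** *Let $f$ be continuously differentiable and let $U$ have finite moments of all orders.*

1. *If one isolated level set has at most $k$ points, the contour degree is at most $k$.*
2. *Let $f=g\circ\varrho$, where $g$ is differentiable and takes each value at most $k_1$ times. Suppose that each coordinate of $\varrho$ is a ratio of polynomials of degree at most $k_2$ with a nonvanishing denominator. If ${\rm E}|Df(U)a|^2>0$ for all $a\ne0$, the contour degree is at most $k_1k_2$.*
3. *Suppose that $q>d$ and $f$ is Lipschitz, or that $U$ is bounded, or that $f_1(u)/|u|\to\infty$ as $|u|\to\infty$. Then, for Lebesgue almost every $q\times d$ matrix $\Gamma$, the link $f(u)+\Gamma u$ has an isolated one-point level set, and hence contour degree one.*

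Part 1 concerns a single level set, and the others may be arbitrarily complicated. A unique minimum of a coercive link is enough for $k=1$. The first two responses in Model 5.4 of Weng and Yin (2018) also have degree one, through the level $(1,0)$. By Part 2, the link $u_1/\{0.5+(u_2+1.5)^2\}$ of Li (1991) has degree at most two.

**Corollary 3.2.** *Fix $\sigma>0$, $M_0<\infty$, and a noise law with $\{\varphi\ne0\}$ dense. Fix a link that satisfies the derivative bounds in (C4) and is not constant along any direction. Suppose that Part 1 or 2 of Proposition 3.1, applied with ${\rm supp}\,U=\mathbb R^d$, bounds its degree by $k$. Then, for a sufficiently large input $M$, the conclusion of Theorem 2.2 holds with the same $C_0$ and $C_1$ for all $p$, all $B$, and all predictors*

$$X=X_0+\sigma G .$$

*Here $G\sim N(0,I_p)$ is independent of $X_0$, and $X_0$ is any random vector satisfying (C1) with constant $M_0$.*

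The vector $X_0$ may be discrete, clustered, or supported on a curved surface.

## 4. Optimality of the exponent

A *statistical query algorithm with budget $n$* adaptively names functions $g(x,y)$ with values in $[-1,1]$. For each one it is told ${\rm E}g(X,Y)$, with an arbitrary error of at most $n^{-1/2}$. This is a standard model for procedures built from sample averages.

**Theorem 4.1.** *For every $k\ge1$, there are a polynomial $f$ and a bounded scalar variable $U$ with the following properties. For a unit vector $\beta$, let*

$$X=\beta U+(I-\beta\beta^{\rm T})G,\qquad Y=f(U)+\epsilon,$$

*where $U$, $G\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ are independent.*

1. *The contour degree is $k$, and (C1)–(C5) hold with constants free of $p$ and $\beta$.*
2. *Let $0<\delta<1$ and $n\le p^{k-\delta}$, with $p$ sufficiently large. Suppose that a statistical query algorithm with budget $n$ achieves ${\rm dist}(\hat{\mathcal S},{\rm Span}\,\beta)\le1/2$ with probability at least $2/3$, for every $\beta$ and all admissible answers. Then it needs at least $\exp(p^{\delta/(3k)})$ queries.*

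For normal predictors, polynomial links can be learned from about $p$ observations (Chen and Meka 2020; Damian et al. 2025). Theorem 4.1 shows that changing the distribution in just one direction can raise the query budget to nearly $p^k$. The proof adapts the quadrature construction of Diakonikolas et al. (2017) and uses the correlation argument of Feldman et al. (2017).

## 5. Discussion

The Fourier transform entered inverse regression as a way to avoid choosing slices. Under additive noise it also gives access to the level sets of the link. Their algebraic degree can then replace the linearity, constant variance and coverage conditions, and it determines the worst-case exponent of $p$ in the sense of Theorems 2.2 and 4.1.

The results have limitations. We use the independence of the additive noise in an essential way, and we assume that $d$ is known. The weights are found by random search, so $C_1$ may be very large, and we make no claim about performance at practical sample sizes. Theorem 4.1 concerns statistical query algorithms and the hardest model of each degree, so particular models may be easier. We do not know whether the factor $\log p$ is needed for $k\ge2$.

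## Appendix

We use the following fact twice. If $\nu$ is a finite measure on $\mathbb R^q$, the exponentials with frequencies in any dense set span a dense subspace of $L^2(\nu)$. Indeed, if $g$ is orthogonal to all of them, the continuous Fourier transform of $g\,{\rm d}\nu$ vanishes, and so $g=0$.

**Proof of Proposition 2.1.** Almost surely, the frequencies with $\varphi(\omega_j)\ne0$ are dense. Since $f$ is injective, $U$ is a Borel function of $f(U)$. By (2), there is therefore an $\mathbb R^d$-valued linear combination $g$ of $\cos\omega_j^{\rm T}y$ and $\sin\omega_j^{\rm T}y$, $j\le t_0$, such that

$${\rm E}|U-{\rm E}\{g(Y)\mid X\}|^2\le\delta .$$

Its choice involves only $\delta$, the frequencies and the law of $(U,Y)$.

The columns of $\Sigma^{-1}{\rm cov}\{X,g(Y)\}$ lie in $\Sigma^{-1/2}\mathcal S_{{\rm E}(Z\mid Y)}$. As $\delta\to0$, this matrix tends to $\Sigma^{-1}{\rm cov}(X,U)=B$. This proves Part 1.

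For Part 2, let $\mathcal H$ be the hat matrix of regression on $(1,X)$. Let $\mathbf U$ and $\mathbf g$ have rows $U_i^{\rm T}$ and $g(Y_i)^{\rm T}$. The rows of $\mathcal H\mathbf g$ are a common affine function of $\hat\Psi^{\rm T}\hat Z_i$, and $\mathcal H\mathbf U=\mathbf U$. Conditioning on the predictors and separating bias from variance gives

$${\rm E}\|\mathbf U-\mathcal H\mathbf g\|_F^2\le n\delta+(p+1)\sup|g|^2 .\qquad\blacksquare$$

The proof of Theorem 2.2 uses five lemmas, each under the assumptions of that theorem. In the first three, constants may depend on everything on which $C_1$ depends. Write $H_l={\rm E}\{w_l(Y)\mid X\}$, which is a function of $U$.

**Lemma A.1.** *There are $\kappa>0$ and polynomials $P_1,\dots,P_d$ on $\mathbb R^d$ of degree at most $k$ with the following property. For each $\tau\in\{1/2,1/4,\dots\}$, there are $b<\infty$ and $\pi_0>0$ such that, for large $n$, a draw in Step 1 has probability at least $\pi_0$ of producing this $\tau$ and weights satisfying*

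$$|w_l|\le b,\qquad H_l\ge1/b, \tag{A1}$$

$${\rm E}(H_lP_l^2)<\tau,\qquad {\rm E}(H_l|\nabla P_l|^2)<2,\qquad \lambda_{\min}\Big\{\sum_l{\rm E}(H_l\nabla P_l\nabla P_l^{\rm T})\Big\}>d\kappa. \tag{A2}$$

*For a given $\tau$, the same constants serve for all laws of $U$ satisfying (C1) in a weak neighbourhood of the given law.*

*Proof.* We choose pairs $(\mu_l,P_l)$ as in the definition of contour degree, scaled so that $\Gamma_l=\int\nabla P_l\nabla P_l^{\rm T}{\rm d}\mu_l$ has trace one. At each step, take $a$ in the kernel of the sum of the preceding matrices. The kernel then shrinks, so $d$ pairs, with repetitions if necessary, give a positive definite sum. Put $\kappa=\lambda_{\min}(\sum_l\Gamma_l)/(2d)$.

By the definition of a contour law, (A2) holds with $H_l$ replaced by $h_l(f(U))$ for some bounded $h_l\ge0$. Let

$$\nu({\rm d}y)={\rm E}\{(1+|U|)^{2k};\ f(U)\in{\rm d}y\}.$$

Approximate each $h_l^{1/2}$ in $L^2(\nu)$ by a function $c_l^*e$, using a common finite set of frequencies. Then $|c_l^*e|^2$ approximates $h_l$ in $L^1(\nu)$. Hence (A2) holds for the functions $e^*(c_lc_l^*+\theta I)e$, evaluated at $f(U)$, when $\theta>0$ is small.

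The set $\{\varphi\ne0\}$ is open and dense. A small perturbation of the frequencies therefore makes every entry of $\Phi$ nonzero and preserves (A2). Define $K_l$ by $K_l\circ\Phi=c_lc_l^*+\theta I$. By (3), the resulting weights satisfy (A1) and (A2).

Positive definiteness of $K_l\circ\Phi$ is an open condition on the frequencies and matrices. The expectations in (A2) are jointly continuous in these parameters and in the law of $U$, because (C1) makes polynomials uniformly integrable. Thus (A1) and (A2) hold, with a common $b$, on a product of two neighbourhoods. Step 1 gives the neighbourhood of parameters positive probability. $\blacksquare$

**Lemma A.2.** *Let a fixed weight $w$, with $H={\rm E}\{w(Y)\mid X\}$, satisfy (A1). Suppose that $m\ge Cp^k\log p$, or that $k=1$ and $m\ge Cp$. With probability at least $1-2m^{-2}$,*

$$\tfrac12{\rm E}(HR^2)\le{\rm E}_m(wR^2)\le\tfrac32{\rm E}(HR^2)\qquad\text{for all }R\in\mathcal P_k. \tag{A3}$$

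*Proof.* Iterating the first part of (C3) gives ${\rm E}\|\nabla^jR(X)\|_F^2\le L^j{\rm E}R^2$. For any fixed $x$, Taylor's formula gives

$$R(x)=\sum_{j=0}^k\frac1{j!}\,{\rm E}\langle\nabla^jR(X),(x-X)^{\otimes j}\rangle .$$

By (C1), ${\rm E}|X|^{2j}\le Cp^j$. The Cauchy–Schwarz inequality now yields $R(x)^2\le C(|x|^2+p)^k\,{\rm E}R^2$. Consequently, the vector $\chi(x)$ of an $L^2$-orthonormal basis of $\mathcal P_k$ satisfies

$$|\chi(x)|^2\le C(|x|^2+p)^k. \tag{A4}$$

Since $H\ge1/b$, it suffices to prove that $\|({\rm E}_m-{\rm E})w\chi\chi^{\rm T}\|\le1/(2b)$.

By (C1) and a net of the sphere, the event $\{|X|^2>C(p+\log m)\}$ has probability at most ${\rm e}^{-p}m^{-3}$. With probability at least $1-m^{-2}$, it occurs for no observation. By (A4) and Cauchy–Schwarz, removing this event changes ${\rm E}w\chi\chi^{\rm T}$ by at most $C/m$ in norm.

We use the matrix Bernstein inequality (Tropp 2012). For independent centred symmetric $D\times D$ matrices with $\|S_i\|\le\alpha$ and $\|\sum{\rm E}S_i^2\|\le v$, it states that

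$$\Pr\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2v+2\alpha x/3)\}.$$

For the truncated summands we may take $\alpha=C(p+\log m)^k$ and $v=Cm\alpha$, with $D\le(p+1)^k$. At $x=m/(4b)$ the bound is $2D\exp(-cm/\alpha)$. This is at most $m^{-2}$ when $m\ge Cp^k\log p$ and $C$ is large.

If $k=1$, conditions (C1) and (C3) show that every $R$ with ${\rm E}R^2=1$ has bounded sub-Gaussian norm. The scalar Bernstein inequality and a $1/4$-net give the failure bound $2\cdot9^{p+1}{\rm e}^{-cm}$. Thus $m\ge Cp$ suffices. $\blacksquare$

**Lemma A.3.** *Suppose that a draw satisfies (A1)–(A3) for every $l$. For sufficiently small $\tau$, its candidate of degree $k$ satisfies $\|QA\|_F\le C\sqrt\tau$. Both $C$ and the required bound on $\tau$ depend only on $(d,\kappa,L)$.*

*Proof.* By (A3), the draw is not discarded. At step $j$, choose a unit vector $Ba\in\mathcal S$ orthogonal to $v_1,\dots,v_{j-1}$. By (A2), ${\rm E}\{H_l(a^{\rm T}\nabla P_l)^2\}>\kappa$ for some $l$.

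Directional derivatives of polynomials are polynomials, so (A3) applies to them. For $P(x)=P_l(B^{\rm T}x)$, the numerator of (4) is therefore at least $\kappa/2$, and the denominator is at most $9/2$. Hence the maximum in (4) is at least $\kappa/9$.

Scale the maximiser $(l,P)$ to have denominator one, and put $\Gamma={\rm E}_m(w_l\nabla P\nabla P^{\rm T})$. By (A3), $\Gamma$ is positive semidefinite. Also ${\rm tr}\,\Gamma\le1$ and ${\rm tr}(\Pi\Gamma)\ge\kappa/9$. Since $H_l$ is a positive function of $U$, the second part of (C3) gives

$${\rm tr}(Q\Gamma)\le\tfrac32{\rm E}(H_l|Q\nabla P|^2)\le\tfrac32L\,{\rm E}(H_lP^2)\le3L\,{\rm E}_m(w_lP^2)\le3L\tau .$$

Let $\delta_j=\|Q(v_1,\dots,v_j)\|_F$ and $\delta_0=0$. Then

$$\|Q\Pi\Gamma^{1/2}\|_F\le\sqrt{3L\tau}+\delta_{j-1}=:\delta'.$$

If $\delta'^2\le\kappa/18$, then $\|B^{\rm T}\Pi\Gamma^{1/2}\|_F^2\ge\kappa/18$. This matrix has $d$ rows, so $\|\Pi\Gamma^{1/2}\|^2\ge\kappa/(18d)$. The vector $v_j$ is a leading left singular vector of $\Pi\Gamma^{1/2}$, and therefore $|Qv_j|\le(18d/\kappa)^{1/2}\delta'$. Induction over $j\le d$ completes the proof. $\blacksquare$

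In the next two lemmas, constants depend only on $(d,q,s,M)$ unless stated otherwise. Put $F(u)={\rm E}T\{f(u)+\epsilon\}$. In complex notation,

$$F_l(u)={\rm E}({\rm e}^{{\rm i}\epsilon_l/2M})\,{\rm e}^{{\rm i}f_l(u)/2M}.$$

By (C5), the first factor has modulus at least $\frac78\cos\frac12-\frac18>\frac12$. Hence (C4) gives

$$|F|\le\sqrt q,\qquad \|D^jF(u)\|\le C(1+|u|)^C\quad(1\le j\le s), \tag{A5}$$

$${\rm E}|DF(U)a|^2\ge c|a|^2. \tag{A6}$$

This also identifies the CS when $X$ has a density. Let $z$ be orthogonal to a dimension reduction subspace. On almost every line parallel to $z$, the function $F(B^{\rm T}x)$ is almost everywhere constant on the set where the density is positive. Thus $DF(U)B^{\rm T}z=0$ almost surely, and (A6) gives $B^{\rm T}z=0$.

For $\eta>0$, construct a list $\mathcal F_\eta$ as follows. Multiply all functions satisfying (A5) by a dilate of a fixed smooth cutoff with values in $[0,1]$. Choose its radius, at least one, so that the $L^2$ change is at most $\eta/2$ under every law satisfying (C1). By the Arzelà–Ascoli theorem, the resulting set contains a finite $\eta/2$-net in the supremum norm. Let $\mathcal F_\eta$ be this net. Its members have compact support and satisfy (A5) with larger constants that do not depend on $\eta$.

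**Lemma A.4.** *For each $\gamma>0$, there are $\eta,\delta>0$ with the following property. If $\mathcal F=\mathcal F_\eta$ and some candidate satisfies $\|QA\|_F\le\delta$, then the selected pair satisfies*

$${\rm E}\|DF(U)B^{\rm T}-D\hat F(A^{\rm T}X)A^{\rm T}\|_F^4\le\gamma^4, \tag{A7}$$

*except with probability at most $C_\gamma(\log n)^3{\rm e}^{-c_\gamma n}$. The expectation in (A7) is over a new $X$.*

*Proof.* The close candidate lies within $\sqrt2\delta$ of $BO$ for some orthogonal $O$, and (A5) is invariant under rotations. For small $\delta$, some member of $\mathcal F_\eta$ therefore gives an $L^2$ error of at most $2\eta$ with this candidate.

Step 3 compares $O_\eta(\log^3n)$ bounded losses. By Hoeffding's inequality, all the average losses are within $\eta^2$ of their expectations, except with the stated probability. Since ${\rm E}\{T(Y)\mid X\}=F(U)$, the selected pair then satisfies

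$${\rm E}|F(U)-\hat F(A^{\rm T}X)|^2\le6\eta^2 .$$

We now pass from functions to derivatives. Let $g$ be one coordinate of this difference, written as a function of orthonormal coordinates $z$ on ${\rm Span}(A,B)$. There are at most $2d$ such coordinates, and their joint density is at most $M$. On the cube $\{|z|_\infty\le r\}$, the second derivatives of $g$ are bounded by some $C_r$.

Fix $a>0$. Divide each segment of the cube parallel to the $i$th axis into intervals of length at most $a/(2C_r)$. If an interval contains a point with $|\partial_ig|>a$, then $|\partial_ig|\ge a/2$ throughout it. The part of that interval on which $|g|\le\theta$ has length at most $4\theta/a$. Fubini's theorem and Markov's inequality give

$$\Pr(|\partial_ig|>a)\le\Pr(|z|_\infty>r)+C_{r,a}\theta+6\eta^2/\theta^2 .$$

Choosing $r$, then $\theta$, then $\eta$ shows that $\nabla g\to0$ in probability as $\eta\to0$, uniformly over the class. The eighth moment of $|\nabla g|$ is uniformly bounded by (A5) and (C1). Thus (A7) holds for small $\eta$. $\blacksquare$

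Suppose that (A7) holds. Multiplying the matrix in (A7) on the right by $A_\perp$ and using (A6) gives $\|A_\perp^{\rm T}B\|_F\le C\gamma$. For small $\gamma$, the singular values of $\Lambda=A^{\rm T}B$ thus lie in $[1/2,1]$. Put $\Theta_*=A_\perp^{\rm T}B\Lambda^{-1}$. Then

$$B=(A+A_\perp\Theta_*)\Lambda,\qquad \|\Theta_*\|_F\le C\gamma=:\rho\le1 .$$

Write $V_*=V_{\Theta_*}$ and $F_*(v)=F(\Lambda^{\rm T}v)$, so that $F(U)=F_*(V_*)$. Next multiply the matrix in (A7) on the right by $A$, and use the bound on $D^2\hat F$. For every $\|\Theta\|_F\le\rho$, this shows that $J=D\hat F(V_\Theta)$ satisfies

$$\{{\rm E}\|J-DF_*(V_*)\|_F^4\}^{1/4}\le C\gamma. \tag{A8}$$

**Lemma A.5.** *One can choose $\gamma=\gamma(d,q,s,M)$ so that the following holds under (A7). From any fixed $\Theta$ with $\|\Theta\|_F\le\rho$, a batch of size $N$ produces an update $\Theta'$ such that*

$${\rm E}\|\Theta'-\Theta_*\|_F^2\le\tfrac14\|\Theta-\Theta_*\|_F^2+Cp/N .$$

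*Proof.* Write $V=V_\Theta$, and define the linear map $\mathcal X\Delta=(J_i\Delta^{\rm T}W_i)_{i\le N}$. Let $\mathcal R$ be the residual projection for regression on the piecewise polynomials in (5). It depends only on $V_1,\dots,V_N$.

We first prove that, for small $\gamma$ and $N\ge C_\gamma p$,

$$|\mathcal R\mathcal X\Delta|\ge c_0\sqrt N\,\|\Delta\|_F\qquad\text{for all }\Delta \tag{A9}$$

with probability at least $1-C{\rm e}^{-cN}$, where $c_0$ does not depend on $\gamma$.

Fix $\|\Delta\|_F=1$, and put $\Xi=J\Delta^{\rm T}$ and $\xi=\Xi W$. By (A5), (A6) and (A8), ${\rm E}\|\Xi\|_F^2\ge c$ and ${\rm E}\|\Xi\|_F^4\le C$. The Paley–Zygmund inequality gives $\Pr(\|\Xi\|_F\ge c)\ge c$.

Let $O$ be an orthonormal basis of the column space of $\Delta$, so that $\xi=\Xi OO^{\rm T}W$. The Gram determinant of $(A+A_\perp\Theta,\ A_\perp O)$ equals

$$\det\{I+\Theta^{\rm T}(I-OO^{\rm T})\Theta\}\ge1 .$$

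By (C2), the density of $(V,O^{\rm T}W)$ is therefore at most $M$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $V$. Given $V$ and $\xi'$ with $\|\Xi\|_F\ge c$, the inequality $|\xi-\xi'|\le\theta$ confines $O^{\rm T}W$ to a slab of width $C\theta$. Integrating the joint density gives

$$\Pr\{\|\Xi\|_F\ge c,\ |(V,O^{\rm T}W)|\le r,\ |\xi-\xi'|\le\theta\}\le C_r\theta .$$

The vectors $V$, $O^{\rm T}W$ and $\xi$ have bounded second moments. Taking $r$ large and then $\theta$ small, we obtain a constant $c_1>0$ with

$$\Pr(|V|\le r,\ \theta\le|\xi-\xi'|\le r)\ge2c_1 .$$

Except with probability ${\rm e}^{-cN}$, the set $\mathcal I$ of observations satisfying this event has at least $c_1N$ elements.

Given the $V_i$, the differences $\xi_i-\xi_i'$ are independent and symmetric. We may therefore multiply them by independent random signs $\varsigma_i$ and condition on everything except those signs. Restricted to $\mathcal I$, the piecewise polynomials form a space of dimension at most $CN^{d/(2s)}$. The distance of the restricted signed differences from that space is a lower bound for the norm of the full residual. This distance has the form $|S\varsigma|$, where

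$$\|S\|\le r,\qquad \|S\|_F^2\ge\theta^2c_1N-Cr^2N^{d/(2s)}\ge cN$$

for large $N$. The last inequality uses $s>d/2$.

By Rudelson and Vershynin (2013, Theorem 2.1),

$$\Pr\big(\big||S\varsigma|-\|S\|_F\big|>x\big)\le2\exp(-cx^2/\|S\|^2).$$

Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be the stacked vectors. For a suitable $c_0$, conditional independence and Jensen's inequality now give

$$\Pr(|\mathcal R\boldsymbol\xi|\le2c_0\sqrt N)^2\le\Pr\{|\mathcal R(\boldsymbol\xi-\boldsymbol\xi')|\le4c_0\sqrt N\}\le3{\rm e}^{-cN}.$$

The maps in $\mathcal F_\eta$ have bounded derivatives. By (C1) and a net of the sphere, $\|\mathcal X\|\le C_\gamma\sqrt N$ with probability at least $1-{\rm e}^{-N}$ when $N\ge p$. The unit sphere of matrices $\Delta$ has a net of mesh $c_0/C_\gamma$ with at most $(1+2C_\gamma/c_0)^{dp}$ points. A union bound over this net proves (A9).

We turn to the update. Put $\Delta_*=\Theta_*-\Theta$, so that $V_*=V+\Delta_*^{\rm T}W$, and write

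$$T(Y)=F_*(V)+J\Delta_*^{\rm T}W+\zeta+\{T(Y)-F(U)\}.$$

Expand $F_*$ at $V_*$ by Taylor's formula. Together with (C1), (A5), (A8) and $\|\Delta_*\|_F\le2\rho$, this gives ${\rm E}|\zeta|^2\le C\gamma^2\|\Delta_*\|_F^2$.

Let $\mathcal H$ be the projection onto the range of $\mathcal R\mathcal X$. It depends only on the predictors, has rank at most $dp$, and satisfies $\mathcal H=\mathcal H\mathcal R$. The normal equations for (5) give

$$\mathcal R\mathcal X(\hat\Delta-\Delta_*)=\mathcal H\big[F_*(V_i)+\zeta_i+\{T(Y_i)-F(U_i)\}\big]_{i\le N}.$$

We bound the expected squared norms of the three projected terms.

- Taylor approximation on cubes of side $N^{-1/(2s)}$ bounds the first by $C$.
- The second is at most $CN\gamma^2\|\Delta_*\|_F^2$.
- The errors in the third are conditionally independent and centred, with covariance at most $qI$. Their contribution is at most $qdp$.

Projection onto the ball cannot increase the distance to $\Theta_*$, and the squared error never exceeds $4\rho^2\le4$. For $N\ge C_\gamma p$, (A9) therefore gives

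$${\rm E}\|\Theta'-\Theta_*\|_F^2\le Cc_0^{-2}\big(\gamma^2\|\Delta_*\|_F^2+p/N\big)+C{\rm e}^{-cN}.$$

Choose $\gamma$ so that $Cc_0^{-2}\gamma^2\le1/4$. For $N<C_\gamma p$, the claim follows from the bound $4$ after enlarging $C$. $\blacksquare$

**Proof of Theorem 2.2.** Choose $\gamma$ by Lemma A.5, and then $\eta$ and $\delta$ by Lemma A.4. This fixes $\rho$ and $\mathcal F$ in terms of $(d,q,s,M)$. Choose $\tau$ so that Lemma A.3 gives $\|QA\|_F\le\delta$, and obtain $b$ and $\pi_0$ from Lemma A.1.

For large $C_1$, degree $k$ is among those tried in Step 2. The probability that no draw has the properties in Lemma A.1 is at most $(1-\pi_0)^{\log^2n}$. The draws are independent of the data, so Lemma A.2 applies to the first draw with those properties. Lemmas A.3 and A.4 then show that (A7) holds with probability at least $1-1/n$, provided that $C_1$ is large enough.

Condition on the first three steps of the algorithm, and suppose that (A7) holds. Let $a_j$ be the expected squared error of $\Theta$ after the batch of size $2^j$. Lemma A.5 gives $a_j\le a_{j-1}/4+Cp2^{-j}$, and hence

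$$a_j\le4^{-j}+2Cp2^{-j}.$$

The last batch has size at least $m/4$. The singular values of $A+A_\perp\Theta$ are at least one, so ${\rm dist}^2(\hat{\mathcal S},\mathcal S)\le2\|\Theta-\Theta_*\|_F^2$. The event on which (A7) fails contributes at most $2d/n$ to the risk. This proves the bound.

The law of $U$ enters $C_1$ only through Lemma A.1, whose constants are valid on a weak neighbourhood. A finite subcover gives the statement about compact sets. $\blacksquare$

**Proof of Proposition 3.1.** *Part 1.* Condition $U$ on $|f(U)-y|\le r$, an event of positive probability. For small $r$, these laws are supported in a fixed compact set. As $r\to0$, a subsequence converges, together with all moments, to a contour law $\mu$ on the level set.

Given $a$, let $P(u)=\prod_c(a^{\rm T}u-c)$, where $c$ runs over the distinct values of $a^{\rm T}u$ on the level set. Then $P$ vanishes on that set. Its roots as a polynomial in $a^{\rm T}u$ are simple, so $a^{\rm T}\nabla P\ne0$ at every point of the set.

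*Part 2.* Apply the Lebesgue–Besicovitch differentiation theorem to each monomial. It shows that, for almost every $y$ under the law of $f(U)$, the conditional law $\mu_y$ of $U$ given $f(U)=y$ is a contour law.

Given $a$, the chain rule shows that $a^{\rm T}\nabla\varrho_l(U)\ne0$ with positive probability for some $l$. The same then holds under some contour law $\mu_y$ that is concentrated on $\{f=y\}$. Write $\varrho_l=R_1/R_2$. On $\{f=y\}$, it takes at most $k_1$ distinct values $c$. The polynomial $P=\prod_c(R_1-cR_2)$ vanishes there, and at each such point $a^{\rm T}\nabla P$ is a nonzero multiple of $a^{\rm T}\nabla\varrho_l$.

*Part 3.* First let $q>d$ and let $f$ be Lipschitz. After translations, we may assume that $0\in{\rm supp}\,U$ and $f(0)=0$. Take $\Gamma$ uniform on any bounded cube. The maps $f(u)+\Gamma u$ have a common Lipschitz constant, and

$$\Pr\{|f(u)+\Gamma u|\le\theta\}\le C(\theta/|u|)^q .$$

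Cover a compact annulus around the origin by $O(\theta^{-d})$ balls of radius $\theta$. The probability of a zero in the annulus is $O(\theta^{q-d})$ for every small $\theta$, and so it is zero. Thus the origin is almost surely the only zero.

For fixed $\theta$, the displayed bound is summable over $u\in\mathbb Z^d\setminus\{0\}$. By the Borel–Cantelli lemma and the Lipschitz bound, $\{u:|f(u)+\Gamma u|\le1\}$ is almost surely bounded.

In the other two cases, the function $a\mapsto\min_{u\in{\rm supp}\,U}\{f_1(u)+a^{\rm T}u\}$ is finite and concave, and every minimiser is a supergradient. It is differentiable almost everywhere, so the minimiser is unique for almost every first row $a^{\rm T}$ of $\Gamma$. The level set through that minimiser is isolated and has one point. $\blacksquare$

**Proof of Corollary 3.2.** Conditions (C1), (C2) and (C5) hold for large $M$, uniformly in $p$. A Hermite expansion shows that every polynomial $R$ of degree at most $k$ in a standard normal vector satisfies ${\rm E}|\nabla R|^2\le k\,{\rm E}R^2$. Apply this inequality conditionally on $X_0$, and then conditionally on $(X_0,B^{\rm T}G)$. This gives the two parts of (C3), with $L=\max(1,k/\sigma^2)$.

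The possible laws of $U$ are the convolutions of $N(0,\sigma^2I_d)$ with laws satisfying (C1) with constant $M_0$. They form a weakly compact set, and their densities are uniformly bounded below on each ball. Since $f$ is not constant along any direction, the lower bound in (C4) holds uniformly. Proposition 3.1 and Theorem 2.2 now apply. $\blacksquare$

**Proof of Theorem 4.1.** Let ${\rm He}_k$ be the monic Hermite polynomial of degree $k$, and write ${\rm E}_\phi$ for expectation under $N(0,1)$. For $|z|\le z_0$ with $z_0$ small, ${\rm He}_k-z$ has simple real roots $x_1(z),\dots,x_k(z)$. Let $\pi_j(z)$ be the normal expectation of the $j$th Lagrange polynomial for these roots. These weights sum to one. At $z=0$ they are the positive Gauss quadrature weights, so they are positive for small $z_0$.

Take $z$ uniform on $[-z_0,z_0]$, and let $U=x_j(z)$ with probability $\pi_j(z)$. Put $f={\rm He}_k^2$, so that $f(U)=z^2$.

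Any polynomial $R$ of degree below $2k$ can be written as $R_1{\rm He}_k+R_2$, where $R_1$ and $R_2$ have degree below $k$. By orthogonality, ${\rm E}_\phi R={\rm E}_\phi R_2$. At the roots, $R$ equals $zR_1+R_2$. Hence ${\rm E}\{R(U)\mid z\}=z\,{\rm E}_\phi R_1+{\rm E}_\phi R$, and averaging over the sign of $z$ gives

$${\rm E}\{R(U)\mid f(U)\}={\rm E}_\phi R\qquad(\deg R<2k). \tag{A10}$$

*Part 1.* The level set $\{f=0\}$ is isolated and has $k$ points. By (A10), no nonzero polynomial of degree below $k$ vanishes under any contour law. The contour degree is therefore $k$.

The variable $U$ has a bounded density with compact support. Thus the density of $X$ is at most a constant times the $N(0,I_p)$ density, which gives (C1) and (C2). Condition (C3) holds on $\beta^\perp$ by the Hermite inequality used above. It holds along $\beta$ by independence and the equivalence of norms on univariate polynomials of degree at most $k$. Conditions (C4) and (C5) are immediate.

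*Part 2.* Let ${\rm E}_0$ refer to the product of $N(0,I_p)$ and the law of $Y$. The likelihood ratio of the model with respect to this product has the form $\ell_\beta=\ell(\beta^{\rm T}x,y)$. Since $f(U)$ is bounded, $\ell(u,y)\le C{\rm e}^{C|y|}$. Hence $v={\rm E}_0(\ell_\beta-1)^2$ is finite and free of $p$.

Expand $\ell-1$ in orthonormal Hermite polynomials of $u$, with coefficients $a_j(y)$. By (A10), $a_j=0$ for $j<2k$. Therefore

$$|{\rm E}_0(\ell_\beta-1)(\ell_{\beta'}-1)|=\Big|\sum_{j\ge2k}(\beta^{\rm T}\beta')^j\,{\rm E}a_j(Y)^2\Big|\le v\,|\beta^{\rm T}\beta'|^{2k}.$$

Put $\theta=p^{-1/2+\delta/(4k)}$. Random sign vectors and Hoeffding's inequality give a set $\mathcal B$ of at least $\exp(cp^{\delta/(2k)})$ unit vectors whose pairwise inner products are at most $\theta$ in absolute value.

Suppose that a query $g$ satisfies $|{\rm E}_\beta g-{\rm E}_0g|>n^{-1/2}$ for $r$ members of $\mathcal B$. Summing with suitable signs and applying Cauchy–Schwarz gives

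$$r^2/n\le v(r+r^2\theta^{2k}).$$

For large $p$ we have $v\theta^{2k}\le1/(2n)$, and so $r\le2vn$.

Answer each query by ${\rm E}_0g$ whenever this is admissible. Fix the internal randomness of an algorithm that makes at most $N$ queries. For all but $2vnN$ members of $\mathcal B$, it receives the same answers and returns the same output. The lines spanned by distinct members of $\mathcal B$ are more than distance one apart, so this output is within $1/2$ of at most one of them.

The success probability, averaged over $\mathcal B$, is thus at most $(2vnN+1)/|\mathcal B|$. This tends to zero if $N\le\exp(p^{\delta/(3k)})$. $\blacksquare$
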